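# Regularization under the small ball property alone: self-concordance in place of subgaussian tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimator

$$\hat t\in\operatorname*{argmin}_{t\in\mathbb R^d}\Big(\frac1N\sum_{i=1}^N\big(Y_i-\langle X_i,t\rangle\big)^2+\lambda\Psi(t)\Big)$$

for an arbitrary convex penalty $\Psi$. For a subgaussian design, its error is controlled by Gaussian mean widths. We prove that the same bounds hold for every square integrable design with the small ball property, whatever its covariance. For a noise of level $\sigma$ with four moments, the price is a condition $N\gtrsim\vartheta$ and an additive term $\sigma^2\vartheta/N$. Here $\vartheta$ is the parameter of a self-concordant barrier for the penalty, which is at most the size of any semidefinite representation of it. The estimator is unchanged, no statistical model is assumed, and no logarithmic factor is lost. For the Schatten norms and the max-norm on $m\times T$ matrices, $\vartheta\lesssim m+T$. We also show that the dependence on $\vartheta$ cannot be improved in general.

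## 1 Introduction

Let $(X,Y)$ be a square integrable random pair in $\mathbb R^d\times\mathbb R$, and let $(X_i,Y_i)_{i=1}^N$ be independent copies of it. Let $\Psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous; the value $+\infty$ encodes constraints. We suppose that there is a best linear predictor

$$t^*\in\operatorname*{argmin}_{\Psi(t)<\infty}\mathbb E\big(Y-\langle X,t\rangle\big)^2, \tag{1.1}$$

and we call $\xi=Y-\langle X,t^*\rangle$ the noise. It may depend on $X$. Errors are measured by $\|t\|_{L_2}=(\mathbb E\langle X,t\rangle^2)^{1/2}$, and $t^*$ is estimated by **regularized empirical risk minimization** (RERM):

$$\hat t\in\operatorname*{argmin}_{t\in\mathbb R^d}\Big(\frac1N\sum_{i=1}^N\big(Y_i-\langle X_i,t\rangle\big)^2+\lambda\Psi(t)\Big). \tag{1.2}$$

Let $G$ be a centered Gaussian vector with covariance $\Sigma=\mathbb EXX^\top$. The **Gaussian mean width** of a set $K$ is $\ell^*(K)=\mathbb E\sup_{t\in K}\langle G,t\rangle$.

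Lecué and Mendelson [11, 12] showed that a single mean width calibrates (1.2). Suppose that $\Psi=\|\cdot\|$ is a norm with unit ball $B$, that $X$ is subgaussian, and that $\|\xi\|_{L_q}\le\sigma$ for some $q>2$. Then $\lambda\sim\sigma\ell^*(B)/\sqrt N$ gives, with large probability,

$$\|\hat t-t^*\|_{L_2}^2\lesssim\sigma\|t^*\|\frac{\ell^*(B)}{\sqrt N}+\|t^*\|^2\frac{\ell^*(B)^2}{N}. \tag{1.3}$$

For the Lasso, they replaced the subgaussian assumption by the small ball property and about $\log d$ moments. This raises the question of what remains of (1.3) for a general penalty when the small ball property is the only information on the design. We therefore work under the following assumption.

**Assumption 1.1** *There are $u_0,\beta_0\in(0,1]$, $q\in(2,4]$ and $\sigma\ge0$ such that, for every $t\in\mathbb R^d$:*

*(A1) $\mathbb P\big(|\langle X,t\rangle|\ge u_0\|t\|_{L_2}\big)\ge\beta_0$;*

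*(A2) $\mathbb E|\xi|^q\le\sigma^q$ and $\mathbb E|\xi|^q\langle X,t\rangle^2\le\sigma^q\|t\|_{L_2}^2$.*

Condition (A2) holds, for instance, when $\mathbb E(|\xi|^q\mid X)\le\sigma^q$. For a subgaussian design, it follows from any moment of $\xi$ of order larger than $q$.

Under (A1), the small ball method [17] bounds the error by Rademacher averages of the $X_i$. Moments are needed to compare those averages with $\ell^*$. Mendelson [18] makes this comparison for symmetric unconditional norms and isotropic designs with $\log d$ moments, and asks how many moments other norms require. Subexponential designs are treated in [8], with larger complexity parameters. Other results use independence inside the design: see [22] for general sets, and [9, 10] for the trace norm. One may also replace RERM by a tournament [16], or by the procedure of [4], which attains Gaussian rates for heavy-tailed data. Neither is a convex program.

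Some price must be paid for dropping moments, since basis pursuit fails on spiky designs [13]. We show that this price is bounded by a quantity from a different subject: the parameter that governs the number of steps of interior point methods [20].

**Definition 1.2** *A convex $C^3$ function $\phi$ on an open convex set $\Omega$ is **self-concordant** if it tends to $+\infty$ at the boundary of $\Omega$ and, for all $y\in\Omega$ and all $h$,*

$$|D^3\phi(y)[h,h,h]|\le2\big(D^2\phi(y)[h,h]\big)^{3/2}.$$

*It is a **$\vartheta$-barrier** if, in addition, $(D\phi(y)[h])^2\le\vartheta D^2\phi(y)[h,h]$.*

*Let $\vartheta\ge1$. A convex set $K\subset\mathbb R^d$ has **barrier parameter at most** $\vartheta$ if it has the same closure as $\pi(\Omega)$, for some affine map $\pi$ and some $\Omega$, of any finite dimension, that carries a $\vartheta$-barrier.*

This notion is affine invariant, so it does not involve $\Sigma$. Every convex set in $\mathbb R^d$ has parameter $O(d)$ [20], but the parameter is often much smaller than the dimension. It is $1$ for an ellipsoid. It is at most $n$ for a projection of a set defined by an $n\times n$ linear matrix inequality, by the barrier $-\log\det$.

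For $r,\rho>0$, consider the localized set

$$K_{r,\rho}=\big\{h:\ \|h\|_{L_2}\le r,\ \ \Psi(t^*+h)\le\Psi(t^*)+\rho\big\}.$$

**Theorem A:** *Suppose that Assumption 1.1 holds and let $0<\delta<1$. There is $c\in(0,1)$, depending only on $u_0,\beta_0,q$ and $\delta$, with the following property. Let $\lambda,r,\rho>0$ satisfy $\lambda\rho\le r^2$, and set $\tau=1+\sigma r/(\lambda\rho)$. Let $K\supset K_{r,\rho}$ be a convex set with barrier parameter at most $\vartheta$. Assume that*

*i)* $\displaystyle\ \tau\,\ell^*(K)\Big(1+\frac{\vartheta}{N}\,\tau^{4/(q-2)}\Big)^{1/2}\le c\sqrt N\,r$;

*ii) $\ \lambda\big(\Psi(t^*)-\Psi(t^*+h)\big)\le cr^2$ for every $h\in K_{r,\rho}$.*

*Then, with probability at least $1-\delta-\exp(-\beta_0^2N/8)$, every solution of (1.2) satisfies*

$$\|\hat t-t^*\|_{L_2}\le r\qquad\text{and}\qquad\Psi(\hat t)\le\Psi(t^*)+\rho.$$

*If (A2) is replaced by $\mathbb E(\exp(\xi^2/\sigma^2)\mid X)\le2$, the same holds with $q=4$, with $c$ depending only on $u_0$ and $\beta_0$, and with $\delta=\exp(-cN/\tau^2)$.*

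Without the square root factor, *i)* is the usual fixed point condition for a subgaussian design. Condition *ii)* controls the bias of the penalty. All the effect of heavy tails in the design is therefore contained in one factor.

When $\Psi$ is a norm, $q=4$, and $B$ has barrier parameter at most $\vartheta\le N$, Theorem A gives

$$\|\hat t-t^*\|_{L_2}^2\lesssim\sigma\|t^*\|\frac{\ell^*(B)}{\sqrt N}+\|t^*\|^2\frac{\ell^*(B)^2}{N}+\sigma^2\frac{\vartheta}{N}, \tag{1.4}$$

with $\lambda$ of the same order as in (1.3). Theorem A also transfers the faster Gaussian rates that depend on the structure of $t^*$. The barrier is used only in the proof, and the estimator does not need to know it.

The argument uses no chaining over the design. We add a barrier and a Gaussian linear term to the criterion, and then insert the observations one at a time. By self-concordance, the effect of a new observation is controlled by its squared length in the inverse Hessian metric, and the mean of this quantity involves only $\Sigma$. That mean is the divergence of the perturbed optimizer, which Gaussian integration by parts bounds by $\ell^*(K)$.

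Several ingredients come from elsewhere. Updating a barrier one vector at a time is the method of [5], which was applied to heavy-tailed covariance matrices in [23]. Self-concordant local norms [1] and Gaussian smoothing [2] are tools of online linear optimization. Keeping a negative quadratic term inside the supremum is the offset method of [15]. Self-concordance has also been used in statistics as a property of the loss [3]. To our knowledge, the barrier parameter of the index set has not been used before to compare an empirical process with its Gaussian limit.

Section 2 contains the main inequality and treats the linear process. Section 3 treats the quadratic process, through a uniform law of large numbers. Section 4 derives error rates. Sections 5 and 6 give examples and lower bounds, and Theorem A is proved in Section 7.

**Notation.** The Euclidean norm is $|\cdot|$, and $\mathcal D=\{t:\|t\|_{L_2}\le1\}$. The true and empirical means are $P$ and $P_N$. The $\varepsilon_i$ are independent random signs, independent of everything else. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

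## 2 The linear process under two moments on the design

We use three standard facts (see Sections 4.1 and 4.2 in [19]).

(S1) Self-concordance is preserved by sums, by affine substitutions, and by adding a convex quadratic function. Barrier parameters add under sums. If $f$ is a convex quadratic or affine function, then $-\log(-f)$ is a $1$-barrier on $\{f<0\}$.

(S2) If $F$ is self-concordant on a bounded set and $s^2=D^2F(z)[z'-z,z'-z]$, then

$$F(z')\ge F(z)+\langle\nabla F(z),z'-z\rangle+\omega(s),\qquad\omega(s)=s-\log(1+s).$$

(S3) A $\vartheta$-barrier satisfies $\langle\nabla\phi(y),y'-y\rangle\le\vartheta$ for all $y,y'\in\Omega$. Integrating along the segment gives $\phi((y+y')/2)\le\phi(y)+\vartheta\log2$.

By (S1), intersecting $K$ with $\{f\le0\}$ increases its barrier parameter by at most one, provided that $f$ is negative somewhere on $K$.

Let $\zeta$ be a real random variable, possibly dependent on $X$, and let $(X_i,\zeta_i)$ be independent copies of $(X,\zeta)$. For $b>0$ define

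$$\Xi(\zeta,b)=\sup_{t\in K-K}\sum_{i=1}^N\Big(\varepsilon_i\zeta_i\langle X_i,t\rangle-b\langle X_i,t\rangle^2\Big).$$

The following inequality is the core of the paper. It does not require the small ball property.

**Theorem 2.1** *Let $K$ be a convex set with barrier parameter at most $\vartheta$, and let $b,\mu>0$.*

*1. Let $v_2,v_4>0$ be such that $\mathbb E\zeta^j\langle X,t\rangle^2\le v_j\|t\|_{L_2}^2$ for $j=2,4$ and all $t$. Then, with $v=v_2+2v_4/(b\mu)$,*

$$\mathbb E\,\Xi(\zeta,b)\le8\,\ell^*(K)\sqrt{Nv}+3\mu\vartheta.$$

*2. Suppose that $\mathbb E(\exp(\zeta^2/\sigma^2)\mid X)\le2$ and $K\subset r\mathcal D$. Then, with $v=\sigma^2+2\sigma^4/(b\mu)$ and $\theta=b/\sigma^2$,*

$$\log\mathbb E\exp\big(\theta\,\Xi(\zeta,b)\big)\le C\theta\Big(\ell^*(K)\sqrt{Nv}+\mu\vartheta+bNr^2\Big).$$

**Proof.** *Step 1: normalization.* Take $\Omega,\phi,\pi$ from Definition 1.2. Intersect $\Omega$ with $\{|y|<R\}$ and add $-\log(R^2-|y|^2)$ to $\phi$. By monotone convergence as $R\to\infty$, we may assume that $\Omega$ is bounded, that $\nabla^2\phi\succeq2R^{-2}I$, that $\phi$ is a $2\vartheta$-barrier, and that $K=\pi(\Omega)$. Let $y_0$ be the minimizer of $\phi$, and normalize so that $\phi(y_0)=0$.

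For $z=(y,y')\in\Omega^2$, set

$$\bar\phi(z)=\phi(y)+\phi(y')\ge0,\qquad Lz=2\big(\pi(y)-\pi(y')\big).$$

The map $L$ is linear, and

$$\mathbb E\sup_{z\in\Omega^2}\langle G,Lz\rangle=4\ell^*(K). \tag{2.1}$$

The point $\pi(y)-\pi(y')$ equals $Lz$ for $z=((y+y_0)/2,(y'+y_0)/2)$. Hence, by (S3), every point of $K-K$ is of the form $Lz$ with $\bar\phi(z)\le4\vartheta\log2\le3\vartheta$.

*Step 2: the potential.* Let $f_j(t)=\varepsilon_j\zeta_j\langle X_j,t\rangle-b\langle X_j,t\rangle^2$ and $a=\sqrt{Nv}$. For $0\le i\le N$ and $x\in\mathbb R^d$ define

$$F_i(z)=\bar\phi(z)-\frac1\mu\sum_{j\le i}f_j(Lz),\qquad\Phi_i(x)=\max_{z\in\Omega^2}\big(\langle x,Lz\rangle-\mu F_i(z)\big).$$

Each $F_i$ is self-concordant by (S1). Set $U_i=\mathbb E_G\Phi_i(aG)$, where $G$ is independent of the data. By (2.1), the convexity of $\Phi_N$, and Step 1,

$$U_0\le4a\,\ell^*(K),\qquad U_N\ge\Phi_N(0)\ge\Xi(\zeta,b)-3\mu\vartheta. \tag{2.2}$$

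*Step 3: integration by parts.* Fix $i\ge1$ and condition on the first $i-1$ observations and signs. Let $z(x)$ be the maximizer in $\Phi_{i-1}(x)$. It solves $L^\top x=\mu\nabla F_{i-1}(z(x))$. By the inverse function theorem, $x\mapsto Lz(x)$ has Jacobian $Q(x)/\mu$, where

$$Q(x)=L\big(\nabla^2F_{i-1}(z(x))\big)^{-1}L^\top\succeq0.$$

This map and its Jacobian are bounded. Gaussian integration by parts and (2.1) give

$$\frac1\mu\,\mathbb E_G\operatorname{tr}\big(\Sigma Q(aG)\big)=\frac1a\,\mathbb E_G\langle G,Lz(aG)\rangle\le\frac{4\ell^*(K)}{a}. \tag{2.3}$$

*Step 4: one observation.* Fix $x$, write $(X,\zeta,\varepsilon)$ for $(X_i,\zeta_i,\varepsilon_i)$, and set

$$\Delta=\Phi_i(x)-\Phi_{i-1}(x),\qquad u=\langle X,Lz(x)\rangle,\qquad\alpha=\langle Q(x)X,X\rangle^{1/2}.$$

Since $f_i\le\zeta^2/(4b)$ everywhere,

$$\Delta\le\frac{\zeta^2}{4b}. \tag{2.4}$$

Let $z'\in\Omega^2$, and let $s$ be the length of $z'-z(x)$ in the norm defined by $\nabla^2F_{i-1}(z(x))$. By (S2) and the Cauchy–Schwarz inequality,

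$$\langle x,Lz'\rangle-\mu F_{i-1}(z')\le\Phi_{i-1}(x)-\mu\,\omega(s),\qquad f_i(Lz')\le\varepsilon\zeta u+|\zeta|\alpha s.$$

For $0\le y\le1/2$ one has $\sup_{s\ge0}(ys-\omega(s))=-y-\log(1-y)\le y^2$. Therefore

$$\Delta\le\varepsilon\zeta u+\frac{\zeta^2\alpha^2}{\mu}\qquad\text{whenever }|\zeta|\alpha\le\mu/2. \tag{2.5}$$

Let $w$ be the point of $[-\zeta^2/(4b),\zeta^2/(4b)]$ nearest to $\zeta u$. We claim that, in all cases,

$$\Delta\le\varepsilon w+V,\qquad V=\min\Big\{\frac{\zeta^2}{2b},\ \Big(\zeta^2+\frac{2\zeta^4}{b\mu}\Big)\frac{\alpha^2}{\mu}\Big\}. \tag{2.6}$$

By (2.4), $\Delta-\varepsilon w\le\zeta^2/(2b)$. If $|\zeta|\alpha>\mu/2$, this is at most $2\zeta^4\alpha^2/(b\mu^2)$. Otherwise, (2.4) and (2.5) give

$$\Delta\le\min\{\varepsilon\zeta u,\zeta^2/(4b)\}+\zeta^2\alpha^2/\mu\le\varepsilon w+\zeta^2\alpha^2/\mu.$$

This proves (2.6).

*Step 5: conclusion.* Let $\mathbb E_i$ denote expectation in $(X_i,\zeta_i,\varepsilon_i)$. Since $w$ does not depend on $\varepsilon$, we have $\mathbb E_i\varepsilon w=0$. Under the assumptions of point 1, diagonalizing $Q(x)$ gives $\mathbb E_iV\le v\operatorname{tr}(\Sigma Q(x))/\mu$. Taking $x=aG$ and using (2.3),

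$$\mathbb E_iU_i-U_{i-1}\le4v\,\ell^*(K)/a.$$

Summing over $i$ and using (2.2) proves point 1.

For point 2, apply $e^y\le1+y+\frac12y^2e^{|y|}$ to $y=\theta(\varepsilon w+V)$. We have

$$|y|\le\frac{3\zeta^2}{4\sigma^2},\qquad\frac{y^2}{2}\le\theta^2\zeta^2\Big(u^2+\frac{V}{2b}\Big).$$

Moreover, $\mathbb E(\zeta^{2j}e^{3\zeta^2/(4\sigma^2)}\mid X)\le C\sigma^{2j}$ for $j\le3$, and $\mathbb E_iu^2\le16r^2$. Since $\theta\sigma^2=b$, it follows that

$$\mathbb E_ie^{\theta\Delta}\le1+C\theta\Big(\frac v\mu\operatorname{tr}(\Sigma Q(x))+br^2\Big).$$

By Jensen's inequality in $G$ and (2.3),

$$\mathbb E_i\exp\big(\theta(U_i-U_{i-1})\big)\le\exp\Big(C\theta\big(v\,\ell^*(K)/a+br^2\big)\Big).$$

The right-hand side is deterministic. Iterating over $i$ and using (2.2) completes the proof. ■

We now apply this to the noise. For a convex set $K$ containing $0$, define

$$Z(K)=\sup_{h\in K}\Big((P_N-P)\,\xi\langle X,h\rangle-\frac14P_N\langle X,h\rangle^2\Big)\ge0.$$

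**Proposition 2.2** *Let $0\in K\subset r\mathcal D$, where $K$ is convex with barrier parameter at most $\vartheta$. Let $0<s\le r$ and set*

$$E(s)=\frac{\sigma\ell^*(K)}{\sqrt N}\Big(1+\frac\vartheta N\Big(\frac\sigma s\Big)^{4/(q-2)}\Big)^{1/2}+rs.$$

*Under (A2), $\mathbb EZ(K)\le64E(s)$. If instead $\mathbb E(\exp(\xi^2/\sigma^2)\mid X)\le2$ and $q=4$, then $Z(K)\le CE(s)$ with probability at least $1-\exp(-Ns^2/\sigma^2)$.*

**Proof.** We may assume that $\sigma>0$. Set $b=s/(8r)$ and $\mu=Nrs/\vartheta$. Let $(X_i',\xi_i')$ be an independent copy of the sample, and write $h_i=\langle X_i,h\rangle$ and $h_i'=\langle X_i',h\rangle$. Since $2b\le1/4$ and $2b\|h\|_{L_2}^2\le rs/4$ on $K$,

$$NZ(K)-\frac{Nrs}{4}\le\mathbb E'\sup_{h\in K}\sum_{i=1}^N\big(\xi_ih_i-\xi_i'h_i'-2bh_i^2-2bh_i'^2\big).$$

Swapping the $i$-th points of the two samples changes the sign of $\xi_ih_i-\xi_i'h_i'$ and preserves the quadratic terms. We may therefore insert random signs and split the supremum. As $K\subset K-K$, every nondecreasing convex function $\psi$ satisfies

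$$\mathbb E\psi\big(NZ(K)-Nrs/4\big)\le\mathbb E\psi\big(2\,\Xi(\xi,2b)\big). \tag{2.7}$$

Let $M=(\sigma/s)^{2/(q-2)}$ and $\zeta=\xi\mathbf 1_{\{|\xi|\le M\sigma\}}$. By (A2), $\mathbb E(\xi-\zeta)^2\le\sigma^2M^{2-q}=s^2$. Since $\pm(\xi-\zeta)u-bu^2\le(\xi-\zeta)^2/(4b)$ for every real $u$,

$$\mathbb E\,\Xi(\xi,2b)\le\mathbb E\,\Xi(\zeta,b)+2Nrs.$$

By (A2) and Hölder's inequality, point 1 of Theorem 2.1 applies with $v_2=\sigma^2$ and $v_4=\sigma^4M^{4-q}=\sigma^2s^2M^2$. Then $v=\sigma^2(1+16\vartheta M^2/N)$ and $\mu\vartheta=Nrs$. Taking $\psi(y)=y$ in (2.7) gives the first claim.

For the second claim, apply point 2 of Theorem 2.1 to $\Xi(\xi,2b)$ with the same $\mu$. With $\theta=2b/\sigma^2$, it gives $\log\mathbb E\exp(\theta\,\Xi(\xi,2b))\le C\theta NE(s)$. Take $\psi(y)=e^{\theta y/2}$ in (2.7) and use Markov's inequality, noting that $4\theta Nrs=Ns^2/\sigma^2$. ■

## 3 The quadratic process under the small ball assumption

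We first prove a uniform law of large numbers for bounded Lipschitz losses. It holds for every square integrable design.

**Theorem 3.1** *Let $K$ be a convex set with barrier parameter at most $\vartheta$. Let $\varphi(u,y)$ be measurable, $1$-Lipschitz in $u$, and bounded in absolute value by $M>0$. For every $k>0$,*

$$\mathbb E\sup_{t\in K}\,(P-P_N)\,\varphi(\langle X,t\rangle,Y)\le\frac{C}{\sqrt N}\Big(\ell^*(K)\sqrt{1+\vartheta/k}+M\sqrt k\Big).$$

*In particular, the left-hand side is at most $C(\ell^*(K)+M\sqrt\vartheta)/\sqrt N$.*

**Proof.** We may assume that $\ell^*(K)<\infty$. Then $\Sigma^{1/2}K$ is bounded, so

$$\mathcal T=\{(\langle X_i,t\rangle)_{i\le N}:t\in K\}\subset\mathbb R^N$$

is almost surely bounded. Define $R$ by

$$R\sqrt k=\sqrt N\big(\ell^*(K)\sqrt{1+\vartheta/k}+M\sqrt k\big).$$

Let $g$ be a standard Gaussian vector in $\mathbb R^N$, independent of the sample. For $j\ge0$ set

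$$W_j=\mathbb E_g\sup\{\langle g,x\rangle:\ x\in\mathcal T-\mathcal T,\ |x|\le2^jR\}.$$

Apply Theorem 2.1 with an independent standard Gaussian $\zeta$ and with

$$b=2^{-3j/2}\sqrt k/R,\qquad\mu=2^{j/2}R\sqrt k/\vartheta.$$

Here $v=1+6\cdot2^j\vartheta/k$, and hence

$$\mathbb EW_j\le b\,4^jR^2+\mathbb E\,\Xi(\zeta,b)\le C2^{j/2}R\sqrt k. \tag{3.1}$$

Let $n_j$ be the least number of cells in a partition of $\mathcal T$ into sets of diameter at most $2^jR$. It equals $1$ for large $j$. Each such cell has Gaussian width at most $W_j$. By Sudakov's minoration [14, Chapter 3], it can be split into at most $\exp(CW_j^2/(2^jR)^2)$ sets of diameter at most $2^{j-1}R$. Thus, by (3.1),

$$\mathbb E\sqrt{\log n_0}\le C\sum_{j\ge1}\frac{\mathbb EW_j}{2^jR}\le C\sqrt k. \tag{3.2}$$

Set $\Gamma_x=\sum_ig_i\varphi(x_i,Y_i)$, and let $A$ be one of the $n_0$ cells. The Sudakov–Fernique inequality gives $\mathbb E_g\sup_{x\in A}\Gamma_x\le W_0$. The function $g\mapsto\sup_{x\in A}\Gamma_x$ is $M\sqrt N$-Lipschitz. Gaussian concentration and a maximal inequality over the cells give

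$$\mathbb E_g\sup_{x\in\mathcal T}\Gamma_x\le W_0+M\sqrt{2N\log n_0}.$$

By (3.1) and (3.2), $\mathbb E\sup_{x\in\mathcal T}\Gamma_x\le CR\sqrt k$. Finally, Gaussian symmetrization bounds the quantity in the statement by $\sqrt{2\pi}\,N^{-1}\mathbb E\sup_{x\in\mathcal T}\Gamma_x$. ■

The small ball argument of [17] can now be run with the Gaussian mean width in place of the Rademacher average.

**Corollary 3.2** *There is an absolute constant $c_0>0$ with the following property. Assume (A1), and let $K$ be convex with barrier parameter at most $\vartheta$. If $r>0$ and*

$$\ell^*(K)\sqrt{1+\vartheta/N}\le c_0u_0\beta_0^2\sqrt N\,r,$$

*then, with probability at least $1-\exp(-\beta_0^2N/8)$, every $h\in K$ with $\|h\|_{L_2}\ge r$ satisfies*

$$P_N\langle X,h\rangle^2\ge\kappa_0r^2,\qquad\kappa_0=u_0^2\beta_0/8.$$

**Proof.** Let $M=u_0r/2$ and $\varphi(u)=\min\{(|u|-M)_+,M\}$. Apply Theorem 3.1 with $k=(c_1\beta_0)^2N$. Choosing first $c_1$ and then $c_0$ small enough, we obtain

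$$\mathbb E\sup_{h\in K}(P-P_N)\varphi(\langle X,h\rangle)\le\beta_0M/4.$$

By the bounded differences inequality, the supremum is at most $\beta_0M/2$ with the stated probability. If $\|h\|_{L_2}\ge r$, then (A1) gives $P\varphi(\langle X,h\rangle)\ge\beta_0M$. Since $u^2\ge M\varphi(u)$, we conclude that $P_N\langle X,h\rangle^2\ge\beta_0M^2/2$. ■

For example, let $\mathcal C$ be a convex cone with barrier parameter at most $\vartheta$, and let $w=\ell^*(\mathcal C\cap\mathcal D)$. The restricted eigenvalue bound $P_N\langle X,h\rangle^2\ge\kappa_0\|h\|_{L_2}^2$ holds on $\mathcal C$, with the above probability, once $N\gtrsim w^2+w\sqrt\vartheta$. When $\vartheta\lesssim w^2$, this is the sample size required by a Gaussian design.

## 4 Learning linear functionals

In this section, Assumption 1.1 holds with $\sigma>0$. The constants $C_1,C_2$ depend only on $u_0,\beta_0,q,\delta$, and the conclusions hold with probability at least $1-\delta-\exp(-\beta_0^2N/8)$.

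### 4.1 Rates in terms of the norm of the target

**Theorem 4.1** *Let $\Psi$ equal a norm $\|\cdot\|$ on a closed convex set and $+\infty$ outside it. Let $B'$ be a convex set that contains the unit ball $B$ and has barrier parameter at most $\vartheta\le N$. If $\lambda>0$ and $\lambda\ge C_1\sigma\ell^*(B')/\sqrt N$, then*

$$\|\hat t-t^*\|_{L_2}^2\le C_2\Big(\lambda\|t^*\|+\|t^*\|^2\frac{\ell^*(B')^2}{N}+\sigma^2\Big(\frac\vartheta N\Big)^{q/2-1}\Big)$$

*and $\|\hat t\|\le2\|t^*\|+\lambda^{-1}\sigma^2(\vartheta/N)^{q/2-1}$.*

**Proof.** Let $c$ be the constant in Theorem A. Set $\Lambda=(1+(4/c)^{2/(q-2)})^{1/2}$ and $C_1=6\Lambda/c$. Write $w=\ell^*(B')/\sqrt N$ and $\eta=(\vartheta/N)^{(q-2)/4}\le1$, and take

$$\rho=\|t^*\|+\frac{\sigma^2\eta^2}{\lambda},\qquad r=\max\big\{\sqrt{\lambda\rho/c},\ C_1\rho w\big\},\qquad K=3\rho B'.$$

Then $K\supset K_{r,\rho}$, and *ii)* holds because $\lambda\|t^*\|\le\lambda\rho\le cr^2$. Next,

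$$\frac{\sigma r}{\lambda\rho}=\max\Big\{\frac{\sigma}{\sqrt{c\lambda\rho}},\frac{C_1\sigma w}{\lambda}\Big\}\le\frac1{\eta\sqrt c}.$$

So $\tau\le2/(\eta\sqrt c)$, and the square root factor in *i)* is at most $\Lambda$. The left-hand side of *i)* is therefore at most

$$3\Lambda\sqrt N\,(\rho w+\sigma wr/\lambda)\le6\Lambda\sqrt N\,r/C_1=c\sqrt N\,r.$$

Theorem A applies. The stated bound on $r^2$ follows from $C_1\rho w\le C_1w\|t^*\|+\sigma\eta^2$. ■

Taking $q=4$ and $B'=B$ gives (1.4). If the noise is conditionally subgaussian, the same proof gives $\delta=\exp(-c'\vartheta)$, with all constants depending only on $u_0$ and $\beta_0$. Since $\vartheta$ may be replaced by any larger number up to $N$, the confidence level then enters additively, through $\sigma^2(\vartheta+\log(1/\delta))/N$.

### 4.2 Rates in terms of the structure of the target

Suppose that $\Sigma$ is invertible and that $\partial\Psi(t^*)$ is nonempty. For $\gamma>0$ and a standard Gaussian vector $g$ in $\mathbb R^d$, let

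$$D=\mathbb E\operatorname{dist}^2\big(g,\ \gamma\,\Sigma^{-1/2}\partial\Psi(t^*)\big).$$

This is the normalized risk of the corresponding Gaussian denoising problem at small noise [21].

**Theorem 4.2** *Let $q=4$, and suppose that the epigraph of $\Psi$ has barrier parameter at most $\vartheta$. If $\lambda=C_1\sigma\gamma/\sqrt N$ and $N\ge C_2(D+\vartheta)$, then*

$$\|\hat t-t^*\|_{L_2}^2\le C_2\,\sigma^2\,\frac{D+\vartheta}{N}.$$

**Proof.** Take $r^2=C_2\sigma^2(D+\vartheta)/N\le\sigma^2$, $\rho=r^2/\lambda$ and $K=K_{r,\rho}$. The set $K$ is an affine image of the epigraph cut by one quadratic and one linear inequality. Both are strict at $(t^*,\Psi(t^*))$, so $K$ has parameter at most $\vartheta+2\le3\vartheta$.

For $z\in\partial\Psi(t^*)$ and $h\in K$ we have $\langle z,h\rangle\le\rho$, and so

$$\langle\Sigma^{1/2}g,h\rangle\le\gamma\rho+r\,|g-\gamma\Sigma^{-1/2}z|.$$

Hence $\ell^*(K)\le\gamma\rho+r\sqrt D$. Also $\tau\le2\sigma/r$, so $3\vartheta\tau^2/N\le3$ if $C_2\ge4$. The left-hand side of *i)* is then at most $4\sqrt N\,r\,(C_1^{-1}+C_2^{-1/2})$.

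By Jensen's inequality, some $z\in\partial\Psi(t^*)$ satisfies $\gamma|\Sigma^{-1/2}z|\le\sqrt D$. The left-hand side of *ii)* is thus at most $\lambda r\sqrt D/\gamma\le C_1C_2^{-1/2}r^2$. Choose $C_1$ and then $C_2$ large enough, and apply Theorem A. ■

## 5 Regularization methods in $\mathbb R^d$

For a Hilbert norm, such as a kernel norm on any finite number of features, the unit ball has parameter $1$. For the group Lasso norm $\|t\|=\sum_{j\le n}|t_{I_j}|$, where $I_1,\dots,I_n$ partition the coordinates, the function

$$-\sum_{j\le n}\log\big(s_j^2-|t_{I_j}|^2\big)-\log\Big(1-\sum_{j\le n}s_j\Big)$$

is a $(2n+1)$-barrier on $\{|t_{I_j}|<s_j,\ \sum_js_j<1\}$ [20]. We may therefore take $\vartheta=2n+1$, whatever the sizes of the groups. If $\Sigma=I$ and all groups have size $p\ge\log n$, then $\ell^*(B)\sim\sqrt p$.

This family shows that both appearances of $\vartheta$ are needed. The two designs below have $\Sigma=I$ and satisfy (A1) with $u_0=1/2$ and $\beta_0=1/4$. In both, $g$ is a standard Gaussian vector, $(e_j)$ is the canonical basis, and $J$ is uniform on $\{1,\dots,d\}$ and independent of $g$.

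### 5.1 Optimality of the sample size

Let $\xi=0$ and $t^*\neq0$. Theorem A, with $\rho=\|t^*\|$ and $K=3\rho B$, shows that for every $N$ and every small enough $\lambda>0$, with the probability stated there,

$$\|\hat t-t^*\|_{L_2}\lesssim\|t^*\|\,\ell^*(B)\Big(\frac1{\sqrt N}+\frac{\sqrt\vartheta}{N}\Big).$$

For the group Lasso with $\log n\le p\le n$ and $\|t^*\|=1$, the error is thus small once $N\gtrsim\ell^*(B)\sqrt\vartheta\sim\sqrt d$. The next result, a variant of the spiky designs of [13], shows that this order is exact.

**Proposition 5.1** *Let $\Psi$ be a norm with $|t|\le\Psi(t)\le\|t\|_{\ell_1}$ for all $t$. Let $X=(g+\sqrt d\,e_J)/\sqrt2$ and $Y=\langle X,e_1\rangle$. If $N\le\sqrt d/20$, then with probability at least $3/4$, $|\hat t-e_1|\ge3/4$ for every $\lambda>0$.*

**Proof.** With probability at least $1-N^2/d$, the indices $1,J_1,\dots,J_N$ are distinct. By Markov's inequality, with probability at least $7/8$, the matrix $A=(g_i(J_l))_{i,l\le N}$ has Frobenius norm at most $4N$ and the vector $y=(g_i(1))_{i\le N}$ has length at most $4\sqrt N$.

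On these events, the smallest singular value of $\sqrt d\,I+A$ is at least $16N$. Let $t'$ be supported on $\{J_1,\dots,J_N\}$, with coordinates $(\sqrt d\,I+A)^{-1}y$. It fits the data exactly, and $\Psi(t')\le\sqrt N|t'|\le1/4$. Comparing the criterion at $\hat t$ and at $t'$ gives $|\hat t|\le\Psi(\hat t)\le1/4$. ■

### 5.2 Optimality of the additive term

**Proposition 5.2** *Let $2<q\le4$, $A\ge1$, $n\ge2A^4p$ and $N=d=np$. Let $\Psi$ be the group Lasso norm with $n$ groups of size $p$. There is a pair $(X,Y)$ satisfying Assumption 1.1 with $\sigma=1$, $\Sigma=I$ and $t^*=0$ such that, with probability at least $1/64$,*

$$|\hat t|^2\ge\frac{A^{2-q}}{3200}\Big(\frac nN\Big)^{q/2-1}\qquad\text{for every }0<\lambda\le A\sqrt{p/N}.$$

**Proof.** Let $M=A\sqrt p$. With probability $1/2$, take $(X,Y)=(g,0)$. Otherwise take $X=\sqrt d\,e_J$ and, independently, let $Y$ be equal to $\pm M$ with probability $M^{-q}/2$ each, and to $0$ with the remaining probability. Then $t^*=0$ and $\mathbb E(|\xi|^q\mid X)\le1$.

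Let $S$ be the set of $j$ such that exactly one observation has $X_i=\sqrt d\,e_j$, and this observation has $Y_i\ne0$. Set $\nu=NM^{-q}/2$, which is at least $1$. Then

$$\mathbb E\,\#S=\nu\Big(1-\frac1{2N}\Big)^{N-1}\ge\frac\nu2,\qquad\mathbb E(\#S)^2\le\nu+\nu^2\le2\nu^2.$$

By the Paley–Zygmund inequality, $\#S\ge\nu/4$ with probability at least $1/32$.

Let $\Gamma=N^{-1}\sum X_iX_i^\top$, where the sum runs over the Gaussian observations. Conditionally on the other observations, $\|\Gamma\|_{op}\le9$ with probability at least $1-e^{-N/2}\ge1/2$.

The optimality condition for (1.2) bounds every coordinate of $N^{-1}\sum_i(Y_i-\langle X_i,\hat t\rangle)X_i$ in absolute value by $\lambda/2\le M/(2\sqrt N)$. Since $d=N$, this gives $|((I+\Gamma)\hat t)_j|\ge M/(2\sqrt N)$ for every $j\in S$. Hence

$$100\,|\hat t|^2\ge\frac{\nu M^2}{16N}=\frac{M^{2-q}}{32}.\qquad■$$

When $t^*=0$, only the last term of Theorem 4.1 remains. Taking $p\ge\max\{3,\log n\}$, we see that this term has the right order for every $q\in(2,4]$, whatever constant is used in $\lambda\sim\sigma\ell^*(B)/\sqrt N$. These are worst-case statements over norms: we do not claim that $\vartheta$ is the best parameter for each individual norm.

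## 6 Regularization methods in $\mathbb R^{m\times T}$

Here the dimension is $d=mT$, but the usual penalties have barrier parameter of order $n=m+T$. For a symmetric $n\times n$ matrix $W$, let $\pi(W)$ be its upper right $m\times T$ block.

### 6.1 Schatten norms and the max-norm

The unit ball of the trace norm is $\pi(\{W\succeq0:\operatorname{tr}W\le2\})$. This ball, and likewise the epigraph of the trace norm, has parameter at most $n+1$. The unit ball of the max-norm is $\pi(\{W\succeq0:W_{jj}\le1\text{ for all }j\})$, so its parameter is at most $2n$.

For $1<p\le2$, the unit ball of $S_p$ is $\pi(\{W\succeq0:\operatorname{tr}W^p\le2^p\})$. Indeed, the singular values of $2\pi(W)$ are dominated by the eigenvalues of $W$, and the singular value decomposition provides a $W$ with equality. By [7], if $f'$ is operator monotone, then the epigraph of $\operatorname{tr}f(W)$ on the positive definite cone has an $O(n)$-barrier. This applies to $f(x)=x^p$.

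For $p>2$ we use polarity. Passing to the conic hull and then to the dual cone changes the barrier parameter by at most an absolute factor [20, Sections 2.4 and 5.1].

Theorem 4.1 now gives the following.

**Corollary 6.1** *Let $\|\cdot\|$ be the max-norm or a Schatten norm $S_p$, $1\le p\le\infty$, on $\mathbb R^{m\times T}$. Suppose that Assumption 1.1 holds with $q=4$ and $\sigma>0$, and that $N\ge C(m+T)$. For $\lambda=C_1\sigma\ell^*(B)/\sqrt N$, with probability at least $1-\delta-\exp(-\beta_0^2N/8)$,*

$$\|\hat t-t^*\|_{L_2}^2\le C_2\Big(\sigma\|t^*\|\frac{\ell^*(B)}{\sqrt N}+\|t^*\|^2\frac{\ell^*(B)^2}{N}+\sigma^2\frac{m+T}{N}\Big),$$

*where $C_1$ and $C_2$ depend only on $u_0$, $\beta_0$ and $\delta$.*

No assumption is made on the covariance of $X$ or on the dependence between its entries.

If $\Sigma=I$, $\Psi$ is the trace norm and $t^*$ has rank $k\ge1$, then $D\lesssim k(m+T)$ for $\gamma\sim\sqrt{m+T}$ [21]. Theorem 4.2 then gives the error $\sigma^2k(m+T)/N$ once $N\gtrsim k(m+T)$. This is the minimax rate for a Gaussian design [6].

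### 6.2 Other unitarily invariant norms

Let $B$ be the unit ball of any unitarily invariant norm, and let $s_j(A)$ denote singular values. Let $B'$ consist of the matrices $A$ for which there is a nonincreasing nonnegative vector $x$ with $\operatorname{diag}(x)\in B$ and

$$\sum_{j\le k}s_j(A)\le\sum_{j\le k}x_j\qquad\text{for all powers of two }k\le\min\{m,T\}.$$

By Ky Fan's dominance principle, $B\subset B'\subset2B$. Each displayed constraint has a semidefinite representation of size $O(n)$, and $x$ ranges over a convex body of dimension at most $n$. Thus $B'$ has parameter $O(n\log n)$, and (1.4) holds with $\vartheta\sim n\log n$.

## 7 Proof of Theorem A

Replace $K$ by $K\cap r\mathcal D$. This set still contains $K_{r,\rho}$, its mean width is no larger, and its barrier parameter is at most $2\vartheta$. We first fix two events, and then show that on their intersection $\hat t-t^*$ cannot leave $K_{r,\rho}$.

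Since $\tau\ge1$, condition *i)* implies the hypothesis of Corollary 3.2 when $c$ is small enough. Hence, with probability at least $1-\exp(-\beta_0^2N/8)$,

$$P_N\langle X,h\rangle^2\ge\kappa_0r^2\qquad\text{for all }h\in K\text{ with }\|h\|_{L_2}=r. \tag{7.1}$$

Let $s=\lambda\rho/r\le r$, so that $\sigma\le\tau s$. For $0<\eta\le1$, condition *i)* shows that the function $E$ of Proposition 2.2 satisfies

$$E(\eta s)\le\big(\sqrt2\,c\,\eta^{-2/(q-2)}+\eta\big)\lambda\rho.$$

Choose first $\eta$ and then $c$ small enough, in terms of $\kappa_0$, $q$ and $\delta$. By Proposition 2.2 and Markov's inequality, with probability at least $1-\delta$,

$$Z(K)\le\kappa_0\lambda\rho/16. \tag{7.2}$$

For conditionally subgaussian noise, use the second part of Proposition 2.2 instead. Then $\eta$ and $c$ depend only on $u_0$ and $\beta_0$, and (7.2) fails with probability at most $\exp(-\eta^2N/\tau^2)$. In both cases we also require $c\le\min\{\eta^2,\kappa_0/4\}$.

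Assume (7.1) and (7.2), and consider the convex function

$$H_N(h)=P_N\langle X,h\rangle^2-2P_N\,\xi\langle X,h\rangle+\lambda\big(\Psi(t^*+h)-\Psi(t^*)\big).$$

It is the difference between the criterion (1.2) at $t^*+h$ and at $t^*$. So $H_N(0)=0$, and $H_N(\hat h)\le0$ for $\hat h=\hat t-t^*$.

By (1.1) and the convexity of the domain of $\Psi$, we have $P\,\xi\langle X,h\rangle\le0$ for every $h\in K_{r,\rho}$. For such $h$, (7.2) gives

$$H_N(h)\ge\frac12P_N\langle X,h\rangle^2-\frac{\kappa_0\lambda\rho}{8}+\lambda\big(\Psi(t^*+h)-\Psi(t^*)\big).$$

If $\|h\|_{L_2}=r$, then (7.1), condition *ii)* and $\lambda\rho\le r^2$ give

$$H_N(h)\ge\Big(\frac{\kappa_0}{2}-\frac{\kappa_0}{8}-c\Big)r^2>0.$$

If instead $\Psi(t^*+h)=\Psi(t^*)+\rho$, then $H_N(h)\ge(1-\kappa_0/8)\lambda\rho>0$.

Suppose now that $\hat h\notin K_{r,\rho}$. The function $\Psi$ is convex, lower semicontinuous, and finite at $t^*$ and $\hat t$, so it is continuous on the segment joining them. Hence there is $\theta\in(0,1)$ such that $\theta\hat h$ belongs to $K_{r,\rho}$ and satisfies one of the two equalities above. This gives $H_N(\theta\hat h)>0$. But convexity gives $H_N(\theta\hat h)\le\theta H_N(\hat h)\le0$, a contradiction. Therefore $\hat h\in K_{r,\rho}$. ■
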